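# Sparse polynomial approximation of optimal controls under information constraints for PDEs with lognormal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic tracking problems for diffusion equations with coefficient $\exp(\sum_j y_j\kappa_j)$, where the $y_j$ are i.i.d. standard normal and each actuator may use only a prescribed subset of them. This covers deterministic, multistage and decentralized controls, as well as the fully informed controls treated by Chen and Ghattas. Let $(\rho_j^{-1})\in\ell^q$. For parabolic equations on a finite horizon with $\sum_j\rho_j|\kappa_j|$ bounded, we prove that $N$ Hermite terms approximate the optimal control with error $O(N^{-1/q})$, and that $O(N\log N)$ PDE solves produce an admissible control with expected excess cost $O(N^{-2/q})$. For elliptic equations in $d$ space dimensions we prove the same bounds up to factors $N^\varepsilon$, provided that $\sum_j\rho_j|\nabla\kappa_j|$ is also bounded and $(d-1)q\le2$. The constants do not depend on the information structure, and in particular not on the number of stages or agents. The gradient condition cannot be replaced by a Hölder condition of any order below one: we construct elliptic problems that have an arbitrarily high algebraic rate under full information and no algebraic rate under an information constraint.

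## 1. Introduction

An optimal control problem under uncertainty must specify what the controller knows when it acts. The approximation theory for PDEs with random coefficients has concentrated on two extremes. A deterministic control knows nothing. It is then a single function of space, and the difficulty lies in high-dimensional quadrature [11, 15]. A fully informed control knows the entire coefficient. The problem then splits into one deterministic problem for each realization [1, 13]. For fully informed controls and lognormal coefficients, Chen and Ghattas [4] proved a dimension-independent rate for sparse Hermite approximation, building on the work of Bachmayr, Cohen, DeVore and Migliorati [2] for the state equation. They named other types of controls as a subject for further analysis.

Full information is rarely available [20], and many applications lie between the two extremes. A coefficient may be revealed while the system is being controlled, or different actuators may have different local knowledge. The first situation is that of multistage stochastic programming. There the standard sample size bounds grow exponentially with the number of stages [19], and polynomial decision rules have been proposed as an alternative to scenario trees [3]. The second is that of team decision theory. Optimal strategies of Gaussian quadratic teams are linear when the Hessian of the cost is deterministic [16], but a random coefficient makes the Hessian random. Approximation results for more general teams, such as [9, 18], concern finitely many agents with finite-dimensional observations. We know of no dimension-independent rate for PDEs with random coefficients between the two extremes.

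The existing proofs do not extend to this setting. Under an information constraint the optimality system contains conditional expectations, so it cannot be solved one realization at a time. In particular, the holomorphy criteria of [7, 14] cannot be checked by solving it at complex parameters. The cancellation between state and adjoint equations on which [4] rests is also lost.

In this work, we allow each actuator to know an arbitrary subset of the Gaussian parameters, and we prove three results.

1. *Approximation* (Theorem 3.1). For parabolic equations on a finite horizon, the optimal control has the Hermite rate $N^{-1/q}$ of [4] under the same assumption on the field. For the elliptic problem of [4] we obtain $N^{-1/q+\varepsilon}$, if that assumption also holds for the gradients of the modes and $(d-1)q\le2$. The index sets and constants are the same for all information structures.
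2. *Computation* (Theorem 4.1). Under the same hypotheses, a randomized algorithm with $N^{1+\varepsilon}$ PDE solves returns a control that respects the information constraint exactly and has expected excess cost $O(N^{-2/q+\varepsilon})$.
3. *A regularity threshold* (Theorem 5.1). In the elliptic case the assumption of [4] alone is insufficient, even when strengthened to a Hölder norm of order $t<1$. With suitable actuators and information, the best $N$-term error is at least $\exp(-C(\log\log N)^2)$.

The proofs of the first two results rest on two observations. First, an information constraint acts separately on each Hermite coefficient. Weighted summability therefore follows from positivity of the reduced Hessian at complex parameters, with no pointwise knowledge of the optimal control. Second, for elliptic equations this positivity holds in a strip whose width is an inverse power of the Lipschitz constant of $\kappa$, whatever the contrast of $e^\kappa$. The use of weighted $\ell^2$ sums of Hermite coefficients comes from [2]. The algorithm uses the sampling measure of [5], residual corrections as in [12], and sampled gradient steps as in [10].

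Section 2 formulates the problem. Section 3 proves the approximation rates, and Section 4 analyzes the algorithm. Section 5 contains the counterexample, and Section 6 lists the remaining restrictions.

## 2. Problem setting

### 2.1. PDEs with lognormal random coefficients

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $Q=(0,T)\times D$. We consider

$$-\nabla\cdot(e^\kappa\nabla u)=a\quad\text{in }D,\tag{E}$$

$$\partial_tu-\nabla\cdot(e^\kappa\nabla u)=a\quad\text{in }Q,\qquad u(0)=0,\tag{P}$$

with homogeneous Dirichlet conditions. Put $X=L^2(D)$ for (E) and $X=L^2(Q)$ for (P). Let $S(\kappa):X\to X$ be the map $a\mapsto u$. For (E) and real $\kappa,\kappa'$ bounded by $t$, the energy estimate gives

$$\|S(\kappa)\|\le Ce^{t},\qquad \|S(\kappa)-S(\kappa')\|\le Ce^{3t}\|\kappa-\kappa'\|_\infty.\tag{2.1}$$

For (P) it gives $\|u(t)\|_{L^2(D)}\le\int_0^t\|a(s)\|_{L^2(D)}\,ds$, and hence $\|S(\kappa)\|\le T$.

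The random field is $\kappa(y)=\sum_{j\ge1}y_j\kappa_j$, where $y\in Y=\mathbb R^{\mathbb N}$ has the standard Gaussian product law $\gamma$. The real modes $\kappa_j$ may depend on time in (P).

**Assumption 1.** There are $q>0$ and $\rho_j>0$ such that $(\rho_j^{-1})\in\ell^q$ and $\sum_j\rho_j|\kappa_j|\le K$ almost everywhere.

**Assumption 2.** Assumption 1 holds, $\kappa_j\in W^{1,\infty}(D)$, $\sum_j\rho_j(|\kappa_j|+|\nabla\kappa_j|)\le K$ almost everywhere, and $(d-1)q\le2$.

Assumption 1 is the hypothesis of [2, 4]. After rescaling we may take $\rho_j\ge1$. The set $Y_0=\{y:y_j/\rho_j\to0\}$ has full measure by the Borel–Cantelli lemma. On $Y_0$ the series for $\kappa$ converges in $L^\infty$, and

$$\|\kappa(y)\|_\infty\le K|y|_\rho,\qquad |y|_\rho:=\max_j|y_j|/\rho_j.$$

For $R\ge1$ let $\chi_j$ be the indicator of $\{|y_j|>R\rho_j\}$. Since $\chi_j\le e^{(y_j^2-R^2\rho_j^2)/4}$ and $2R^2\rho_j^2\ge R^2+\rho_j^2$, we have for every $s\ge0$

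$$\mathbb E\big[1_{\{|y|_\rho>R\}}e^{s|y|_\rho}\big]\le\sum_j\mathbb E\big[\chi_je^{s|y_j|/\rho_j}\big]\le C_se^{-R^2/8}.\tag{2.2}$$

In particular, $e^{|y|_\rho}$ has moments of all orders.

### 2.2. Optimal control problems with information constraints

Let $\Theta$ be a $\sigma$-finite measure space of actuators such that $U=L^2(\Theta)$ is separable, and let $B:U\to X$ be bounded and linear. An *information structure* is any sequence of measurable sets $O_j\subset\Theta$. The actuators in $O_j$ are those that know $y_j$. Let $P_j$ be multiplication by $1_{O_j}$. The admissible controls are

$$Z=\{v\in L^2_\gamma(Y;U):\ (I-P_j)v\text{ does not depend on }y_j,\text{ for every }j\}.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $U$, and add the subscript $\gamma$ in $L^2_\gamma(Y;U)$. Given $f,u_d\in X$ and $\beta>0$, the problem is

$$\min_{v\in Z}J(v),\qquad J(v)=\tfrac12\mathbb E\|S(\kappa(y))(f+Bv(y))-u_d\|_X^2+\tfrac\beta2\|v\|_\gamma^2.\tag{2.3}$$

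**Remark 2.1.** The following are special cases, all with $B=I$.

- For (E) with $O_j=\Theta=D$ we recover the problem of [4].
- The choice $O_j=\emptyset$ gives deterministic controls.
- For (P) with $O_j=(t_j,T)\times D$, the parameter $y_j$ is revealed at time $t_j$. This is a nonanticipative problem with possibly infinitely many stages.
- If the $\kappa_j$ are wavelets and $O_j$ is a neighborhood of $\operatorname{supp}\kappa_j$, each actuator knows only the nearby wavelet coefficients.

In Sections 2–4, constants may depend on $D,T,\beta,\|B\|,\|f\|_X,\|u_d\|_X,(\rho_j),q,K$. They never depend on $\Theta$, $(O_j)$, $N$ or $R$.

### 2.3. Optimality condition and well-posedness

The gradient of the integrand in (2.3) is $Av-g$, where

$$A(\kappa)=\beta I+B^*S(\bar\kappa)^*S(\kappa)B,\qquad g(\kappa)=B^*S(\bar\kappa)^*(u_d-S(\kappa)f).\tag{2.4}$$

The complex conjugates are irrelevant for real $\kappa$, and they will make $A$ and $g$ holomorphic. We abbreviate $A(y)=A(\kappa(y))$ and $g(y)=g(\kappa(y))$. Evaluating $A(y)a-g(y)$ takes one state solve and one adjoint solve.

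**Proposition 2.2.** Under Assumption 1, problem (2.3) has a unique solution $z$. If $v\in Z$, $J(v)<\infty$ and $Av-g\in L^2_\gamma(Y;U)$, then

$$\beta\|v-z\|_\gamma^2\le2(J(v)-J(z))=\langle Av-g,v-z\rangle_\gamma.\tag{2.5}$$

*Proof.* The space $Z$ is closed. The functional $J:Z\to[0,\infty]$ is strongly convex, lower semicontinuous by Fatou's lemma, and finite at $0$ by (2.2). This gives existence and uniqueness. The set $\{J<\infty\}$ is a linear space on which $J$ is quadratic. Expanding about $z$ gives

$$2(J(v)-J(z))=\mathbb E\|SB(v-z)\|_X^2+\beta\|v-z\|_\gamma^2.$$

The right side is also the derivative of $J$ at $v$ in the direction $v-z$. ∎

## 3. Sparse polynomial approximation

### 3.1. Hermite polynomial chaos

Let $\mathcal F$ be the set of finitely supported multi-indices and $(H_\nu)_{\nu\in\mathcal F}$ the orthonormal tensorized Hermite polynomials. Write $v=\sum_\nu v_\nu H_\nu$ and $P_\nu=\prod_{j:\nu_j>0}P_j$. A function is independent of $y_j$ exactly when its coefficients with $\nu_j>0$ vanish. Thus $v\in Z$ if and only if $v_\nu=P_\nu v_\nu$ for all $\nu$, and the orthogonal projection onto $Z$ is

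$$Pv=\sum_\nu(P_\nu v_\nu)H_\nu.\tag{3.1}$$

For finite $\Lambda\subset\mathcal F$, let $\Pi_\Lambda$ be the truncation to $\Lambda$. It commutes with $P$, so $Z_\Lambda:=\Pi_\Lambda Z\subset Z$.

The elliptic cost has an unbounded Hessian, and we modify polynomial controls on rare events. For $v\in Z_\Lambda$ and $R\ge1$, put

$$\hat v=\prod_{j\in\operatorname{supp}\Lambda}(I-\chi_jP_j)\,v,\tag{3.2}$$

where $\operatorname{supp}\Lambda$ is the finite set of coordinates used by $\Lambda$. In words, an actuator stays idle when it sees an outlier among these coordinates. The $P_j$ commute and $(I-P_j)(I-\chi_jP_j)=I-P_j$, so $\hat v\in Z$.

### 3.2. Dimension-independent convergence

**Theorem 3.1.** In each of the following cases there are downward closed sets $\Lambda_N$ of cardinality $N\ge2$, independent of the information structure, and controls $v_N\in Z_{\Lambda_N}$ with the stated properties.

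(a) For (P) under Assumption 1,

$$\|z-v_N\|_\gamma^2+J(v_N)-J(z)\le CN^{-2/q}.$$

Moreover, $(\|z_\nu\|)_\nu\in\ell^p(\mathcal F)$ for $1/p=1/q+1/2$.

(b) For (E) under Assumption 2, with $R^2=1+(16/q)\log N$ in (3.2) and for every $\varepsilon>0$,

$$\|z-v_N\|_\gamma^2+J(\hat v_N)-J(z)\le C_\varepsilon N^{-2/q+\varepsilon}.$$

The same bounds hold for $\|z-\Pi_{\Lambda_N}z\|_\gamma^2$, since truncation is the best approximation on $\Lambda_N$. We first treat bounded Hessians, and then prove (a) and (b) in Sections 3.4 and 3.5.

### 3.3. Weighted summability for bounded Hessians

For $\delta>0$ put $r_j=\delta\rho_j$ and

$$b_k(t)=\sum_{l=0}^k\binom kl\frac{t^{2l}}{l!},\qquad b_\nu=\prod_jb_{\nu_j}(r_j),\qquad \|F\|_b^2=\sum_\nu b_\nu\|F_\nu\|^2.$$

**Lemma 3.2.** The quantity $W(\delta)=\log\sum_\nu b_\nu^{-q/2}$ is finite, and $W(\delta)=o(\delta^{-q})$ as $\delta\to0$.

*Proof.* We have $W(\delta)=\sum_j\Psi(\delta\rho_j)$ with $\Psi(t)=\log\sum_{k\ge0}b_k(t)^{-q/2}$. Fix an integer $m>2/q$. Keeping the terms $1\le l\le m$ gives $b_k(t)\ge c\,k^m\min(t^2,t^{2m})$ for $k\ge1$. Hence

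$$\Psi(t)\le\log\big(1+C\max(t^{-q},t^{-mq})\big).$$

So $t^q\Psi(t)$ is bounded and tends to $0$ as $t\to0$. Both claims follow from

$$\delta^qW(\delta)=\sum_j\rho_j^{-q}(\delta\rho_j)^q\Psi(\delta\rho_j)$$

and dominated convergence. ∎

Let $\Lambda_N$ consist of $N$ indices with the smallest $b_\nu$. It is downward closed because $b_k(t)$ increases strictly with $k$. By the definition of $W$,

$$\max_{\nu\notin\Lambda_N}b_\nu^{-1/2}\le E_N:=e^{W(\delta)/q}N^{-1/q}.\tag{3.3}$$

Consider the complex tube

$$\mathcal T_\delta=\{y+i\eta:\ y\in Y_0,\ \eta\text{ real and finitely supported},\ |\eta_j|<2r_j\}.$$

We call a function on $\mathcal T_\delta$ *holomorphic* if it is measurable and holomorphic in every finite group of variables. Real Hilbert spaces are complexified where needed. The next identity is of Gutzmer type (compare [21]), and is a variant of the derivative identity in [2].

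**Lemma 3.3.** Let $F,F'$ be holomorphic $U$-valued functions on $\mathcal T_\delta$, bounded by a polynomial in the moduli of finitely many variables. For $\zeta$ in the torus $\mathbb T^n$ with normalized measure, write $r\zeta=(r_1\zeta_1,\dots,r_n\zeta_n,0,\dots)$. Then

$$\mathbb E\int_{\mathbb T^n}\langle F(y+r\zeta),F'(y+r\zeta)\rangle\,d\zeta=\sum_\nu\Big(\prod_{j\le n}b_{\nu_j}(r_j)\Big)\langle F_\nu,F'_\nu\rangle.\tag{3.4}$$

In particular, $\|F\|_b^2=\sup_n\mathbb E\int_{\mathbb T^n}\|F(y+r\zeta)\|^2d\zeta$.

*Proof.* By polarization we may take $F'=F$. Taylor expansion and Parseval's identity on the torus give

$$\int_{\mathbb T^n}\|F(y+r\zeta)\|^2d\zeta=\sum_{\mu\in\mathbb N_0^n}\frac{r^{2\mu}}{(\mu!)^2}\|\partial^\mu F(y)\|^2.$$

Each $\partial^\mu F$ grows at most polynomially, by Cauchy's estimates. Gaussian integration by parts therefore gives

$$\|\partial^\mu F\|_\gamma^2=\sum_{\nu\ge\mu}\frac{\nu!}{(\nu-\mu)!}\|F_\nu\|^2.$$

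Summing over $\mu$ proves (3.4). The last claim follows by monotone convergence. ∎

We call a pair $(A,g)$ *accretive on $\mathcal T_\delta$ with constants $a_0,L,G>0$* if three conditions hold. Both functions are holomorphic on $\mathcal T_\delta$. Both are real on $Y_0$, where $A$ is self-adjoint. Finally, throughout $\mathcal T_\delta$,

$$\operatorname{Re}\langle Aa,a\rangle\ge a_0\|a\|^2,\qquad\|A\|\le L,\qquad\|g\|\le G.\tag{3.5}$$

Put $\Gamma=L/a_0\ge1$ and $\Lambda=\Lambda_N$. By the Lax–Milgram lemma there are unique $z^*\in Z$ and $z_\Lambda\in Z_\Lambda$ with

$$P(Az^*-g)=0,\qquad P\Pi_\Lambda(Az_\Lambda-g)=0.$$

**Proposition 3.4.** For an accretive pair and any information structure, $\|z^*\|_b$ and $\|z_\Lambda\|_b$ are at most $G/a_0$, and

$$a_0\|z^*-z_\Lambda\|_\gamma\le e_\Lambda:=\|(I-\Pi_\Lambda)(Az_\Lambda-g)\|_\gamma\le2\Gamma GE_N.\tag{3.6}$$

*Proof.* By (3.1), the Galerkin equation says that $P_\nu(Az_\Lambda-g)_\nu=0$ for $\nu\in\Lambda$. Since $(z_\Lambda)_\nu$ lies in the range of $P_\nu$,

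$$\langle(Az_\Lambda)_\nu,(z_\Lambda)_\nu\rangle=\langle g_\nu,(z_\Lambda)_\nu\rangle\qquad\text{for each }\nu\in\Lambda.$$

Multiply by $b_\nu$ and sum. Apply (3.4) with $n\ge\max\operatorname{supp}\Lambda$, and use (3.5) under the integral. This gives

$$a_0\|z_\Lambda\|_b^2\le\sum_{\nu\in\Lambda}b_\nu\langle(Az_\Lambda)_\nu,(z_\Lambda)_\nu\rangle=\sum_{\nu\in\Lambda}b_\nu\langle g_\nu,(z_\Lambda)_\nu\rangle\le G\|z_\Lambda\|_b.$$

The last claim of Lemma 3.3 now yields $\|Az_\Lambda-g\|_b\le L\|z_\Lambda\|_b+G\le2\Gamma G$. With (3.3), this bounds $e_\Lambda$.

Since $z_\Lambda-z^*\in Z$, the two optimality conditions give

$$a_0\|z_\Lambda-z^*\|_\gamma^2\le\langle Az_\Lambda-g,z_\Lambda-z^*\rangle_\gamma=\langle(I-\Pi_\Lambda)(Az_\Lambda-g),z_\Lambda-z^*\rangle_\gamma.$$

This proves (3.6). Letting $N\to\infty$ and using Fatou's lemma bounds $\|z^*\|_b$. ∎

### 3.4. The parabolic problem

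*Proof of Theorem 3.1(a).* Let $\kappa\in L^\infty(Q)$ be complex with $\|\operatorname{Im}\kappa\|_\infty<\pi/2$. Then $e^\kappa$ is bounded and its real part has a positive lower bound. By Lions' theorem [6, Chapter XVIII], $\partial_t-\nabla\cdot e^\kappa\nabla$ is an isomorphism from

$$\{u\in L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1}):u(0)=0\}$$

onto $L^2(0,T;H^{-1})$. It depends holomorphically on $\kappa$, and so does its inverse. The real part of the energy identity still gives $\|S(\kappa)\|\le T$.

Thus $A$ and $g$ in (2.4) are holomorphic and uniformly bounded on this strip, with $\|A-\beta I\|\le\|B\|^2T^2$. Let $\kappa,h$ be real with $0<\|h\|_\infty<1$. The Schwarz lemma for $\zeta\mapsto A(\kappa+\zeta h/\|h\|_\infty)-A(\kappa)$ gives

$$\|A(\kappa+ih)-A(\kappa)\|\le2\|B\|^2T^2\|h\|_\infty.$$

On $\mathcal T_\delta$ we have $\kappa(y+i\eta)=\kappa(y)+ih$ with $\|h\|_\infty\le2\delta K$, and $A(\kappa(y))\ge\beta I$. For a fixed small $\delta$, the pair $(A,g)$ is therefore accretive with $a_0=\beta/2$ and with $L,G\le C$.

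By (2.5), $z^*=z$ and $J(v)-J(z)\le\frac L2\|v-z\|_\gamma^2$ for all $v\in Z$. Proposition 3.4 gives the rate with $v_N=z_{\Lambda_N}$. Finally, Hölder's inequality gives $\sum_\nu\|z_\nu\|^p\le\|z\|_b^p\,e^{(1-p/2)W(\delta)}$. ∎

### 3.5. The elliptic problem

Here $\|S\|$ is exponentially large on rare events, so the term $\beta I$ cannot absorb a complex perturbation in a strip of useful width. We instead compare $S(\kappa+h)a$ with $S(\kappa)a$ for each fixed $a$. This requires an estimate that does not involve the contrast of $e^\kappa$.

**Lemma 3.5.** Let $\kappa\in W^{1,\infty}(D)$ be real and $F\in L^2(D)^d$. Suppose that $w\in H^1_0(D)$ satisfies

$$\int_De^\kappa\nabla w\cdot\nabla v=\int_De^\kappa F\cdot\nabla v\qquad\text{for all }v\in H_0^1(D).\tag{3.7}$$

Then $\|w\|_{L^2}\le C(1+\|\nabla\kappa\|_\infty)^{d-1}\|F\|_{L^2}$, where $C$ depends only on $D$.

*Proof.* We may take $F$ real. If $d=1$, then $w'=F-ce^{-\kappa}$ with $c\int e^{-\kappa}=\int F$. Hence $\|w\|_\infty\le\|w'\|_{L^1}\le2\|F\|_{L^1}$.

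Let $d\ge2$ and extend $w$ by zero. Put $r=c_D/(1+\|\nabla\kappa\|_\infty)$. The constant $c_D\le1$ is so small that $\kappa$ oscillates by at most $1$ on the part of $D$ in any ball of radius $8r$. Suppose first that $F$ is supported in $\omega_r$, where $\omega_s$ denotes the ball of radius $s$ about a fixed point of $D$.

*Step 1: a bound on a shell.* Testing with $w$ gives $\int e^\kappa|\nabla w|^2\le\int e^\kappa|F|^2$. Therefore $\|\nabla w\|_{L^2(\omega_{8r})}\le\sqrt e\,\|F\|_{L^2}$.

If $\omega_{4r}\subset D$, let $c$ be the mean of $w$ on $\omega_{4r}$. Otherwise put $c=0$. In that case $w$ vanishes on a fixed fraction of $\omega_{8r}$, because $D$ is Lipschitz. In both cases Poincaré's inequality gives

$$\|w-c\|_{L^2(\omega_{4r})}\le Cr\|F\|_{L^2}.\tag{3.8}$$

On $D\cap(\omega_{4r}\setminus\overline{\omega_r})$, the function $w-c$ solves a homogeneous equation with ellipticity ratio at most $e$. It vanishes on the part of $\partial D$ inside $\omega_{4r}$. The local boundedness theorem [8, Theorems 8.17 and 8.25] bounds its supremum on a ball by a constant times its root mean square on the doubled ball. Thus

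$$|w-c|\le\mu:=Cr^{1-d/2}\|F\|_{L^2}\qquad\text{on }\omega_{3r}\setminus\omega_{2r}.$$

*Step 2: $|c|\le\mu$.* Let $\vartheta$ be smooth, equal to $0$ on $\omega_{2r}$ and to $1$ outside $\omega_{3r}$. Suppose that $c>\mu$. Then $\omega_{4r}\subset D$, and

$$v=(1-\vartheta)(c-\mu)+\vartheta\min(w_+,c-\mu)$$

belongs to $H^1_0(D)$. It equals $c-\mu$ on $\omega_{3r}$ and satisfies $\nabla w\cdot\nabla v=|\nabla v|^2$. The right side of (3.7) vanishes for this $v$. Hence $v=0$, a contradiction. The case $c<-\mu$ is symmetric.

*Step 3: a global bound.* We now have $|w|\le2\mu$ on the shell. The test functions $\vartheta(\pm w-2\mu)_+$ vanish on $\omega_{3r}$, so the same argument shows that they vanish everywhere. Thus $|w|\le2\mu$ outside $\omega_{2r}$. Together with (3.8), this gives $\|w\|_{L^2(D)}\le Cr^{1-d/2}\|F\|_{L^2}$.

For general $F$, cover $D$ by at most $Cr^{-d}$ such balls, and split $F$ into corresponding pieces $F_i$ with disjoint supports. Then

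$$\|w\|_{L^2}\le Cr^{1-d/2}\sum_i\|F_i\|_{L^2}\le Cr^{1-d}\|F\|_{L^2}.\qquad∎$$

**Lemma 3.6.** There is $c_1=c_1(D)>0$ with the following property. Let $\kappa\in W^{1,\infty}(D)$ be real, and let $h$ be complex with

$$\|h\|_{W^{1,\infty}}\le c_1(1+\|\nabla\kappa\|_\infty)^{1-d}.$$

Then $\|S(\kappa+h)a-S(\kappa)a\|_X\le\frac14\|S(\kappa)a\|_X$ for all $a\in X$, and $\operatorname{Re}\langle A(\kappa+h)a,a\rangle\ge\beta\|a\|^2$ for all $a\in U$.

*Proof.* For $c_1\le1/2$, the Lax–Milgram lemma defines $S(\kappa+h)$, which is holomorphic in $h$ and has adjoint $S(\kappa+\bar h)$. Put $w=S(\kappa+h)a$ and $w_0=S(\kappa)a$. Since $e^h\nabla w=\nabla(e^hw)-w\nabla e^h$, the function $e^hw-w_0$ solves (3.7) with $F=w\nabla e^h$. By Lemma 3.5,

$$\|w-w_0\|_X\le\big(\|e^h-1\|_\infty+C(1+\|\nabla\kappa\|_\infty)^{d-1}\|\nabla e^h\|_\infty\big)\|w\|_X\le\tfrac15\|w\|_X$$

when $c_1$ is small. This implies the first claim.

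For the second claim, apply the first to $Ba$, with both $h$ and $\bar h$. We obtain

$$\operatorname{Re}\big(S(\kappa+h)Ba,\,S(\kappa+\bar h)Ba\big)_X\ge\big(1-\tfrac12-\tfrac1{16}\big)\|S(\kappa)Ba\|_X^2\ge0.\qquad∎$$

We next bound the field without destroying holomorphy. For $R\ge1$ define the entire function $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(t)=\frac1{\sqrt{2\pi}}\int_{-2R}^{2R}e^{-(t-s)^2/2}ds.$$

For real $t$, $\varphi(t)$ is the expectation of $t+\xi$ clipped to $[-2R,2R]$, where $\xi$ is standard normal. Consequently, for real $t$ and $s$,

$$|\varphi(t)|\le\min(|t|,2R),\qquad|\varphi'(t+is)|\le e^{s^2/2}.$$

For $|t|\le R$ we also have $|\varphi(t)-t|\le\mathbb E(|\xi|-R)_+\le e^{-R^2/2}$. Put

$$\kappa^R(y)=\sum_j\rho_j\varphi(y_j/\rho_j)\kappa_j,\qquad A^R=A(\kappa^R),\qquad g^R=g(\kappa^R).$$

Under Assumption 2, $\|\kappa^R(y)\|_{W^{1,\infty}}\le2KR$ on $Y_0$. On $\mathcal T_\delta$ with $\delta\le1/2$,

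$$\|\kappa^R(y+i\eta)-\kappa^R(y)\|_{W^{1,\infty}}\le4\delta K.$$

By Lemma 3.6 and (2.1), the pair $(A^R,g^R)$ is accretive on $\mathcal T_\delta$ with

$$\delta=c_0R^{1-d},\qquad a_0=\beta,\qquad L,G\le Ce^{4KR},\tag{3.9}$$

where $c_0>0$ does not depend on $R$. Let $z^R\in Z$ solve $P(A^Rz^R-g^R)=0$.

**Lemma 3.7.** Under Assumption 2, for every finite $\Lambda$ and every $v\in Z_\Lambda$,

$$\|v-z\|_\gamma^2+J(\hat v)-J(z)\le Ce^{CR}\big(\|v-z^R\|_\gamma^2+e^{-R^2/8}\big).\tag{3.10}$$

*Proof.* *Step 1: the tail of $z^R$.* The function $\chi_jP_jz^R$ belongs to $Z$, so it can be used as a test function. This gives

$$\beta\|\chi_jP_jz^R\|_\gamma^2\le\big\langle\chi_j\big(g^R-A^R(I-P_j)z^R\big),\chi_jP_jz^R\big\rangle_\gamma.$$

The function $(I-P_j)z^R$ is independent of $y_j$. Hence

$$\|\chi_j(I-P_j)z^R\|_\gamma^2\le\mathbb E[\chi_j]\,\|z^R\|_\gamma^2.$$

Since $\|z^R\|_\gamma\le G/\beta$, these two inequalities give $\|\chi_jz^R\|_\gamma^2\le Ce^{CR}\,\mathbb E[\chi_j]$. Summing over $j$ and using (2.2),

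$$\|1_{\{|y|_\rho>R\}}z^R\|_\gamma^2\le Ce^{CR-R^2/8}.$$

Pointwise, $\hat v$ is an orthogonal projection of $v$, and it equals $v$ when $|y|_\rho\le R$. Therefore

$$\|\hat v-v\|_\gamma\le\|1_{\{|y|_\rho>R\}}v\|_\gamma\le\|v-z^R\|_\gamma+Ce^{CR-R^2/16}.\tag{3.11}$$

*Step 2: the change of coefficient.* Put $\Delta(y)=\|A-A^R\|+\|g-g^R\|$. By (2.1) and the properties of $\varphi$,

$$\Delta\le Ce^{4KR-R^2/2}\quad\text{if }|y|_\rho\le R,\qquad\Delta\le Ce^{2K|y|_\rho}\quad\text{in general}.$$

Let $v^{(j)}=(I-P_j)v$ if $j\in\operatorname{supp}\Lambda$, and $v^{(j)}=v$ otherwise. Then $v^{(j)}$ is independent of $y_j$, and $\chi_j\|\hat v\|\le\chi_j\|v^{(j)}\|$ by (3.2). Hence

$$\mathbb E\big[1_{\{|y|_\rho>R\}}\Delta^2(1+\|\hat v\|^2)\big]\le C\sum_j\mathbb E\big[\chi_je^{4K|y_j|/\rho_j}\big](1+\|v\|_\gamma^2).$$

With (2.2) and the bound on $\{|y|_\rho\le R\}$, this gives

$$\mathbb E\big[\Delta^2(1+\|\hat v\|^2)\big]\le Ce^{CR-R^2/8}(1+\|v\|_\gamma^2).\tag{3.12}$$

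*Step 3: comparison.* The function $\hat v$ grows at most polynomially, so (2.5) applies to it. Since $\hat v-z\in Z$, we may replace $A\hat v-g$ in (2.5) by

$$\mathcal R=(A\hat v-g)-(A^Rz^R-g^R)=(A-A^R)\hat v-(g-g^R)+A^R(\hat v-z^R).$$

It follows that

$$\beta\|\hat v-z\|_\gamma^2\le2(J(\hat v)-J(z))\le\|\mathcal R\|_\gamma^2/\beta.$$

Use (3.9), (3.11), (3.12) and $\|v\|_\gamma\le\|v-z^R\|_\gamma+G/\beta$. They bound $\|\mathcal R\|_\gamma^2$ by the right side of (3.10). A final use of (3.11) bounds $\|v-z\|_\gamma^2$. ∎

*Proof of Theorem 3.1(b).* Take $R^2=1+(16/q)\log N$ and $\delta=c_0R^{1-d}$. Then $e^{-R^2/8}\le N^{-2/q}$ and $e^{CR}=N^{o(1)}$.

If $d=1$, then $W(\delta)$ is constant. If $d\ge2$, Lemma 3.2 and $(d-1)q\le2$ give

$$W(\delta)=o(R^{(d-1)q})=o(\log N).$$

In both cases,

$$\Gamma,\,G\le N^{o(1)},\qquad E_N=N^{-1/q+o(1)},\tag{3.13}$$

uniformly in the information structure. Let $v_N$ be the Galerkin solution for $(A^R,g^R)$ on $\Lambda_N$. Proposition 3.4 gives $\|v_N-z^R\|_\gamma\le N^{-1/q+o(1)}$, and Lemma 3.7 completes the proof. ∎

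**Remark 3.8.** Assumption 2 allows every $q>0$ when $d=1$, and $q\le2$ when $d=2$. For the modes $\kappa_j=j^{-\alpha}\sin(\pi jx)/2$ used in [4], with $\alpha>2$, we obtain every rate below $\alpha-2$ for every information structure. The rates proved in [4] for full information are those below $\alpha-1$.

## 4. Computation by sampling

### 4.1. Construction algorithm

The gradient $Az-g$ is the multiplier of the information constraint [17]. It does not vanish in general, so a plain sample average of the gradient keeps a Monte Carlo error even at the optimum. However, (3.6) shows that the multiplier of the Galerkin problem is itself sparse. We therefore approximate it together with the control and use it as a control variate.

Let $\Lambda=\Lambda_N$ and $\mathcal K(y)=\sum_{\nu\in\Lambda}H_\nu(y)^2\ge1$. Following [5], draw independent points $y^1,\dots,y^M$ from $N^{-1}\mathcal K\,d\gamma$, which is a mixture of product measures. Define

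$$\widetilde\Pi F=\sum_{\nu\in\Lambda}\Big(\frac1M\sum_{i=1}^M\frac N{\mathcal K(y^i)}F(y^i)H_\nu(y^i)\Big)H_\nu.$$

Write $\mathbf E$ for expectation over the samples. Then $\mathbf E\widetilde\Pi F=\Pi_\Lambda F$, and by independence

$$\mathbf E\|\widetilde\Pi F-\Pi_\Lambda F\|_\gamma^2\le\frac1M\int\frac{N^2}{\mathcal K^2}\|F\|^2\,\mathcal K\,\frac{\mathcal K}N\,d\gamma=\frac NM\|F\|_\gamma^2.\tag{4.1}$$

**Algorithm 1.** The input is an accretive pair $(A,g)$ and $N\ge2$.

1. Set $M=\lceil48\Gamma N\rceil$, $n=\lceil(4\Gamma/q)\log N\rceil$ and $v^0=\lambda^0=0$.
2. For $k=0,\dots,n-1$, draw $M$ new points and set

$$\lambda^{k+1}=\lambda^k+\widetilde\Pi(Av^k-g-\lambda^k),\qquad v^{k+1}=v^k-L^{-1}P\lambda^{k+1}.$$

3. Return $v^n$.

By (3.1), applying $P$ only multiplies each coefficient by an indicator function. No conditional expectation is sampled, and every iterate $v^k$ lies in $Z_\Lambda$.

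### 4.2. Dimension-independent convergence

**Theorem 4.1.** The following bounds hold uniformly over all information structures.

(a) For (P) under Assumption 1, apply Algorithm 1 to $(A,g)$ with the parameters of Section 3.4. It uses at most $CN\log N$ PDE solves, and

$$\mathbf E[J(v^n)-J(z)]\le CN^{-2/q}.$$

(b) For (E) under Assumption 2, apply Algorithm 1 to $(A^R,g^R)$ with the parameters of Section 3.5. For every $\varepsilon>0$ it uses at most $C_\varepsilon N^{1+\varepsilon}$ PDE solves, and

$$\mathbf E[J(\hat v^n)-J(z)]\le C_\varepsilon N^{-2/q+\varepsilon}.$$

*Proof.* We first prove that, for any accretive pair,

$$\mathbf E\|v^n-z^*\|_\gamma^2\le14\,(\Gamma G/a_0)^2E_N^2.\tag{4.2}$$

Put $\lambda_\Lambda=\Pi_\Lambda(Az_\Lambda-g)$, so that $P\lambda_\Lambda=0$. Define

$$x_k=v^k-z_\Lambda,\qquad w_k=L^{-1}(\lambda^k-\lambda_\Lambda),\qquad \xi_k=L^{-1}(\widetilde\Pi-\Pi_\Lambda)(Av^k-g-\lambda^k).$$

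The iteration becomes

$$w_{k+1}=L^{-1}\Pi_\Lambda Ax_k+\xi_k,\qquad x_{k+1}=(I-L^{-1}P\Pi_\Lambda A)x_k-P\xi_k.$$

Let $X_k,W_k,\Xi_k$ be the expected squared $\|\cdot\|_\gamma$-norms of $x_k,w_k,\xi_k$. Given the earlier samples, $\xi_k$ has mean zero. On $Z_\Lambda$, the operator $P\Pi_\Lambda A$ is self-adjoint with spectrum in $[a_0,L]$. Hence

$$W_{k+1}\le X_k+\Xi_k,\qquad X_{k+1}\le(1-\Gamma^{-1})X_k+\Xi_k.$$

Moreover,

$$Av^k-g-\lambda^k=Ax_k-Lw_k+(I-\Pi_\Lambda)(Az_\Lambda-g).$$

By (4.1) and the choice of $M$, this gives $\Xi_k\le(X_k+W_k+e_\Lambda^2/L^2)/(16\Gamma)$. The quantity $V_k=X_k+W_k/(4\Gamma)$ therefore satisfies

$$V_{k+1}\le\Big(1-\frac3{4\Gamma}\Big)X_k+2\Xi_k\le\Big(1-\frac1{2\Gamma}\Big)V_k+\frac{e_\Lambda^2}{8\Gamma L^2}.$$

We have $\|x_0\|_\gamma\le G/a_0$ and $\|w_0\|_\gamma\le2G/a_0$, so $V_0\le2G^2/a_0^2$. Thus

$$V_n\le2(G/a_0)^2N^{-2/q}+e_\Lambda^2/(4L^2).$$

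Together with (3.6) and $E_N\ge N^{-1/q}$, this proves (4.2).

The algorithm uses $2Mn\le C\Gamma^2N\log N$ PDE solves. In case (a), $\Gamma$, $G$ and $W(\delta)$ are bounded, and $J(v^n)-J(z)\le\frac L2\|v^n-z\|_\gamma^2$. In case (b), apply Lemma 3.7 to each realization of $v^n$, and use (4.2) and (3.13). ∎

**Remark 4.2.** As in [4], we count exact PDE solves at given parameter values. Spatial discretization and truncation of the field are not analyzed. A direct implementation also takes $O(N^{2+\varepsilon})$ vector operations in $U$.

## 5. A counterexample below Lipschitz regularity

Under full information, Assumption 1 gives the rate $N^{-1/q}$ for the elliptic problem [4, Theorem 3.1]. We show that an information constraint can destroy every algebraic rate. The actuators below are the coordinates in an orthonormal basis of $L^2(D)$. With full information, the problem is therefore exactly the distributed control problem of [4].

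**Theorem 5.1.** Let $0<t<1$ and $q>0$. Consider (E) with $D=(0,1)$, $\beta=1$ and $u_d=1$. There exist

- modes and weights with $\sum_j\rho_j\|\kappa_j\|_{C^{0,t}}<\infty$ and $(\rho_j^{-1})\in\ell^q$,
- a source $f\in L^2(D)$ and a unitary map $B:\ell^2\to L^2(D)$,
- an information structure in which each actuator knows either all parameters or none,

such that, for all sufficiently large $N$,

$$\inf_{|\Lambda|\le N}\|z-\Pi_\Lambda z\|_\gamma\ge\exp\big(-C(\log\log N)^2\big).$$

*Proof.* *Step 1: the field.* Fix an integer $k\ge2/(1-t)$. For $n\ge1$ put

$$I_n=(2^{-n},2^{1-n}),\qquad h_n=|I_n|/2,\qquad\tau_n=h_n^k,\qquad\epsilon_n=h_n^{k-2}.$$

Let $s_n(x)=\sin(2\pi(x-2^{-n})/\tau_n)$ on $I_n$, and $s_n=0$ elsewhere. Since $h_n/\tau_n$ is an integer, $s_n$ is odd about the midpoint of $I_n$.

Define $\psi=\epsilon_ns_n$ on the left half of $I_n$ and $\psi=-\epsilon_ns_n$ on the right half. Then $\psi$ is even about each midpoint. It belongs to $C^{0,t}$, because it vanishes at the endpoints of the $I_n$ and $\epsilon_n\le\tau_n^t$.

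Fix $\alpha>1+1/q$. For $j\ge2$ let $\sigma_j=cj^{-\alpha}$, normalized by $\sum_{j\ge2}\sigma_j^2=1$. Set

$$\kappa(y)=-y_1+\ell\,\psi,\qquad\ell=\sum_{j\ge2}\sigma_jy_j.$$

The variable $\ell$ is standard normal and independent of $y_1$. The weights $\rho_j=j^{\alpha-1}/\log^2(j+1)$ have the required properties.

*Step 2: the optimal control.* The functions $\phi_n=a_ns_n'$, with $a_n=\tau_n/(2\pi\sqrt{h_n})$, are orthonormal. Complete them to an orthonormal basis, and use this basis to identify $U$ with $L^2(D)$. The actuators $\phi_n$ know all parameters, and the others know none. Direct integration gives

$$S\phi_n=e^{y_1}a_n\Phi_n,\qquad\Phi_n(x)=-\int_0^xe^{-\ell\psi}s_n.$$

The integrand is odd about the midpoint of $I_n$. So $\Phi_n$ is even about that point and supported in $\overline{I_n}$. Define

$$z_n=\frac{(S\phi_n,1)_X}{1+\|S\phi_n\|_X^2},\qquad z^{\rm I}=\sum_nz_n\phi_n,\qquad u=Sz^{\rm I}.$$

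The Cauchy–Schwarz inequality on each $I_n$ gives $\|z^{\rm I}\|_X\le1$ and $\|u\|_X\le1$ for every $y\in Y_0$.

Let $z^0$ be the projection of $-\mathbb E[S(u-1)]$ onto the orthogonal complement of the $\phi_n$, and choose $f=-z^0$. The control $z^{\rm I}+z^0$ is admissible and has state $u$. Its gradient is $z^{\rm I}+z^0+S(u-1)$. This gradient is orthogonal to every $\phi_n$ for each $y$, and its remaining components have mean zero. By (2.5), $z=z^{\rm I}+z^0$.

*Step 3: a narrow peak.* We drop the index $n$ from $h,\tau,\epsilon,a$. The mean of $-e^{-s\sin\theta}\sin\theta$ over a period is the modified Bessel function $\mathrm I_1(s)$. It satisfies $s/2\le\mathrm I_1(s)\le s$ on $[0,1]$. For $0\le x\le h$ and $0\le\ell\le1$, splitting off the last incomplete period gives

$$|\Phi_n(2^{-n}+x)-x\,\mathrm I_1(\epsilon\ell)|\le4\tau=4\epsilon h^2.$$

For large $n$ and $\ell\in\mathcal J:=[32h,1]$, it follows that

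$$\tfrac14\epsilon h^2\ell\le\int_D\Phi_n\le2\epsilon h^2\ell,\qquad\tfrac1{32}\epsilon^2h^3\ell^2\le\|\Phi_n\|_X^2\le3\epsilon^2h^3\ell^2.$$

Define $t_n$ by $e^{t_n}=(a\epsilon h^{5/2})^{-1}=2\pi h^{-2k}$, so that $t_n=O(n)$. For $y_1\in[t_n,t_n+1]$ and $\ell\in\mathcal J$ we have $\|S\phi_n\|_X^2\ge32$. Hence, with absolute constants,

$$z_n(y_1,\ell)\asymp h^{3/2}/\ell.$$

For each such $y_1$, this gives $\|z_n\|_{L^2(\mathcal J)}\le Ch$ and $\|z_n\|_{L^2(32h,64h)}\ge c_2h$.

Suppose that a polynomial $\pi$ in $\ell$ of degree at most $m$ satisfies $\|z_n-\pi\|_{L^2(\mathcal J)}\le c_2h/2$. Expansion in Legendre polynomials gives

$$\sup_{\mathcal J}|\pi|\le(m+1)|\mathcal J|^{-1/2}\|\pi\|_{L^2(\mathcal J)}\le C(m+1)h.$$

Therefore $c_2h/2\le\|\pi\|_{L^2(32h,64h)}\le C(m+1)h^{3/2}$. This is impossible for $m=m_n:=\lfloor c_3h^{-1/2}\rfloor$, if $c_3$ is small and $n$ is large.

Expand $z_n=\sum_{i,l}c_{il}H_i(y_1)H_l(\ell)$. The Gaussian density is bounded below on $\mathcal J$, so integration over $y_1\in[t_n,t_n+1]$ yields

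$$\sum_i\sum_{l>m_n}c_{il}^2\ge c\,h^2e^{-(t_n+1)^2/2}\ge e^{-Cn^2}.\tag{5.1}$$

*Step 4: spreading over many indices.* The generating function of the Hermite polynomials gives

$$H_l(\ell)=\sum_{|\nu|=l,\ \nu_1=0}\sqrt{p_l(\nu)}\,H_\nu(y),\qquad p_l(\nu)=\frac{l!}{\nu!}\sigma^{2\nu}.$$

The multinomial law $p_l$ is the law of independent Poisson variables with means $l\sigma_j^2$, conditioned on their sum being $l$. The conditioning event has probability at least $1/(e\sqrt l)$.

Every atom of a Poisson law with mean at least $1$ has mass at most $1/e$. For large $l$, at least $c\,l^{1/(2\alpha)}$ of the means are that large. Hence

$$\max_\nu p_l(\nu)\le\exp(-c_4l^{1/(2\alpha)})\qquad\text{for large }l.$$

Given a large $N$, take the least $n$ with $\exp(c_4m_n^{1/(2\alpha)})\ge2N$. Then $n\le C\log\log N$. For each $i$ and each $l>m_n$, a set of $N$ multi-indices captures at most half of the mass $c_{il}^2$. By (5.1), $\|z-\Pi_\Lambda z\|_\gamma^2\ge\frac12e^{-Cn^2}$, which proves the theorem. ∎

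## 6. Conclusion

Dimension-independent Hermite approximation of optimal controls does not require full information. It holds uniformly over all assignments of Gaussian parameters to actuators, and the rates are attained with a nearly linear number of PDE solves. For parabolic equations on a finite horizon, the standard assumption on the field suffices. For elliptic equations, a Lipschitz version of that assumption suffices when $(d-1)q\le2$, and no Hölder version of order below one does.

Several questions remain open. We do not know whether the restriction $(d-1)q\le2$ is necessary, and we do not claim that the exponent $1/q$ is optimal. The counterexample uses basis functions as actuators, so it does not settle the case $\Theta=D$, $B=I$. Finally, our proofs use a quadratic cost, the absence of pointwise control bounds, and information given by coordinates of one expansion of the field. Observations of the state itself would require a different argument.
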